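\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage{hyperref}

\def\rset{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\N{\mathbf N}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Minimax inference with focused instruments]{The minimax rate for one coefficient in sparse linear regression with focused instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62C20, 62F15, 62J05, 62P20}
\keywords{Endogeneity, Focused GMM, Minimax rate, Many instruments, Quasi-posterior distribution, Exponential weights}

\begin{abstract}
Focused instrumental variable methods fit each candidate set of regressors with its own instruments only. We determine how accurately one structural coefficient can be estimated when all that is known about the first stage is that these small systems are well identified. Suppose that the data are i.i.d.\ and sub-Gaussian, that there are $p\geq n$ regressors with $d$ instruments each, that the coefficient vector is $s$-sparse in the capped $\ell_1$ sense, and that every model with at most $\bar s$ regressors is strongly identified by its own instruments. Put $\bar d=d+\log p$. If $\bar s/s$ and $n/(s\bar d)$ exceed a constant, and $3\leq s\leq p^\gamma$ with $\gamma<1/2$, then the minimax rate is
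\[
\frac1{\sqrt n}+s\sqrt{\frac{\log p}{n\bar s}}+\frac{(s^2\bar d\log p)^{1/4}}{n^{3/4}}+\frac{s\log p}{n}\Big(\frac{\bar d}{\log p}\Big)^{1/4}.
\]
Thus the rate is $n^{-1/2}$ if and only if $s^2\log p/\min(\bar s,n/\bar d)$ is bounded. For exactly sparse vectors the formula holds up to a factor $\log p$. When this ratio tends to zero and the moments have a nondegenerate covariance, we construct in polynomial time a quasi-posterior distribution whose credible intervals have asymptotically exact coverage and length $O(n^{-1/2})$. No sparsity is assumed of the first stage, of its inverse, or of an orthogonalized instrument.
\end{abstract}

\maketitle

\section{Introduction}
When regressors are correlated with the regression error, the coefficients of a linear model are usually identified through instrumental variables (IV). One observes a response $y_i\in\rset$, regressors $x_i\in\rset^p$ and instruments $w_i\in\rset^q$ such that
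\[
\PE\big[w_i(y_i-\pscal{x_i}{\theta_\star})\big]=0,\qquad i=1,\ldots,n.
\]
We are interested in the case where $p$ and $q$ exceed $n$ and $\theta_\star$ is sparse, with about $s$ non-negligible components. Even in such a large model, the object of an empirical study is typically a single coefficient $\theta_{\star1}$, such as the return to a year of schooling, together with an interval for it.

Often the analyst knows which instruments were collected for which regressor. The focused generalized method of moments (GMM) of \citet{FL} uses this information by fitting each candidate model with the instruments of its own regressors. \citet{SAD} proposed a quasi-Bayesian version, motivated by the ease with which a posterior distribution delivers intervals. Their identification condition is a natural one: every model of size at most $\bar s$ should be well identified by its own instruments. They report a credible interval for the return to schooling, but their theory concerns only the Euclidean error of the whole vector. This leaves open what their condition is worth for inference. Does it allow one coefficient to be estimated at rate $n^{-1/2}$? How large must $\bar s$ be, and how many instruments per regressor can be afforded?

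For exogenous regressors the corresponding question is settled. The Lasso can be debiased \citep{ZZ,vdG}, and \citet{JM} showed that no sparsity of the inverse covariance matrix is needed when $s\log p=o(\sqrt n)$. The minimax rate is $n^{-1/2}+s\log p/n$ \citep{CG}. The argument of \citet{JM} chooses weights as a function of the design and then conditions on the design. Under endogeneity such weights are correlated with the errors, and the argument breaks down. The root-$n$ results that we know of for many endogenous regressors make a second sparsity assumption instead. \citet{BHN} assume that a sparse combination of the instruments is orthogonal to all the nuisance regressors. \citet{GLT} assume a sparse first stage and an approximately sparse precision matrix of the fitted regressors. \citet{Ney} need an $\ell_1$-consistent estimate of a row of the inverse Jacobian. None of these properties follows from the identification of small models. In a different direction, \citet{GR} give confidence sets that are robust to weak identification.

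We answer the questions above in three steps. First, we build an estimator of $\theta_{\star1}$ that uses only the focused identification condition (Theorem \ref{thm:upper}). Second, we prove a matching lower bound, logarithms included, over the capped $\ell_1$ sparsity class of \citet{ZZ}. Over exactly sparse vectors the bounds match up to a factor $\log p$ (Theorem \ref{thm:lower}). These results are for sub-Gaussian data, with $d$ instruments per regressor, in the range $s\lesssim\bar s$, $s(d+\log p)\lesssim n$ and $3\leq s\leq p^\gamma$, $\gamma<1/2$. There, root-$n$ estimation over the capped $\ell_1$ class is possible if and only if
\begin{equation}\label{eq:iff}
s^2\log p\lesssim\min\Big(\bar s,\frac{n}{d+\log p}\Big).
\end{equation}
In words, one must be able to run focused GMM on models of size $s^2\log p$, although the true model has size $s$. Third, when \eqref{eq:iff} holds with $\ll$ in place of $\lesssim$ and the moments are nondegenerate, we give a polynomial-time quasi-posterior distribution with asymptotically exact credible intervals (Theorem \ref{thm:ci}). Its asymptotic variance is at most the largest focused GMM variance among small models. The procedure checks its own first stage, so the interval that it reports remains valid when identification fails.

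The upper bounds do not estimate an orthogonal instrument. We pass through the sample once, and keep track of the nuisance regressors that are most correlated with the instrument values used so far. These regressors define a small model, whose focused instruments are used for the next observation only. The resulting score is a martingale, and its nuisance correlations cancel over time. The ingredients have a history. Balancing vectors by a hyperbolic cosine potential goes back to \citet{Sp}, and is an instance of approachability \citep{Bl} and of exponential weights \citep{FS}. Predictable debiasing weights were introduced for adaptively collected data by \citet{DMST} and \citet{DJM}. In high dimensions the latter use an approximate inverse with an $\ell_1$ constraint. Normalizing martingale increments to obtain a pivot follows \citet{LvdL}. The sources of the lower bound techniques are given in Section \ref{sec:proof:lower}.

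Section \ref{sec:model} describes the model, the method and the minimax rate. Section \ref{sec:post} treats the quasi-posterior distribution and its computation. Section \ref{sec:ex} works out two examples, and Section \ref{sec:proofs} contains the proofs.

\subsection{Notation}
We write $[p]=\{1,\ldots,p\}$, and $\mathbf e_j$ for the $j$-th unit vector. A model is a set $\delta\subset[p]$, and $\rset^p_\delta$ is the space of vectors supported on $\delta$. The symbol $\|\cdot\|_2$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_0$ counts nonzero entries. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. For a random vector, $\|U\|_{\psi_2}\eqdef\sup_{\|u\|_2=1}\|\pscal uU\|_{\psi_2}$. The positive constants $c,C$ may change from line to line, while numbered constants are fixed. All of them, and those implied by $\lesssim$ and $\asymp$, depend at most on the quantities $K,\kappa,\gamma$ introduced below. Throughout, $p\geq n\geq 3$, and $s,\bar s,d$ are positive integers with $\bar s\leq p$.

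\section{Model and Method}\label{sec:model}
Our assumption on the data allows heteroskedastic errors, and allows every regressor to be endogenous.

\begin{assumption}\label{H1}
The vectors $(y_i,x_i,w_i)$, $1\leq i\leq n$, are i.i.d., and $y_i=\pscal{x_i}{\theta_\star}+\epsilon_i$ with $\PE(w_i\epsilon_i)=0$. The norms $\|x_i\|_{\psi_2}$, $\|w_i\|_{\psi_2}$ and $\|\epsilon_i\|_{\psi_2}$ are at most $K$.
\end{assumption}

\begin{assumption}\label{H2}
With $\lambda\eqdef\sqrt{\log(p)/n}$, we have $\sum_{j=1}^p\min(|\theta_{\star j}|/\lambda,1)\leq s$.
\end{assumption}

This is the capped $\ell_1$ condition. It holds whenever $\|\theta_\star\|_0\leq s$.

Each nonempty model $\delta$ comes with a known set of instruments $T(\delta)\subset[q]$, with $1\leq|T(\delta)|\leq d|\delta|$. The main example is the \emph{block map}, in which $q=dp$, the instruments are indexed by $[p]\times[d]$, and $T(\delta)=\delta\times[d]$. This is the map used in the simulations of \citet{SAD}. Let $P_\delta$ be the coordinate projection of $\rset^q$ onto $T(\delta)$, and let
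\[M\eqdef\PE(w_ix_i')\in\rset^{q\times p}.\]
Under H\ref{H1}, $\|M\|_2\leq C$. The next assumption is the population form of the restricted eigenvalue condition of \citet{SAD}.

\begin{assumption}\label{H3}
For some $\kappa>0$, we have $\|P_\delta Mh\|_2\geq\kappa\|h\|_2$ for all $\delta$ with $1\leq|\delta|\leq\bar s$ and all $h\in\rset^p_\delta$.
\end{assumption}

\begin{remark}
H\ref{H3} is not an exclusion restriction on the first stage: any instrument may be correlated with any regressor. If $\bar s\geq2s$, it identifies an exactly $s$-sparse $\theta_\star$. Under H\ref{H2} several nearby vectors may be compatible with the same distribution, and our upper bounds hold for each of them.
\end{remark}

We now describe the method. Fix a target $j\in[p]$ and a radius $R\geq1$, and set
\[\mathcal H_j\eqdef\Big\{h\in\rset^p:\ h_j=1,\ \sum_{l\neq j}|h_l|\leq R\Big\}.\]
A \emph{rule} is a measurable map $\mu:\mathcal H_j\to\rset^q$. It proposes $\pscal{\mu(h)}{w}$ as an instrument for the single variable $\pscal hx$. Given a rule, a step size $\eta>0$ and $N$ observations, numbered $1,\ldots,N$, \emph{sequential focusing} starts from $S_0=0\in\rset^p$. For $i=1,\ldots,N$ it computes
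\begin{equation}\label{eq:rec}
\begin{gathered}
h^{(i)}=\mathbf e_j-R\,\frac{\sum_{l\neq j}\sinh(\eta S_{i-1,l})\,\mathbf e_l}{\sum_{l\neq j}\cosh(\eta S_{i-1,l})}\in\mathcal H_j,\\
a_i=\pscal{\mu(h^{(i)})}{w_i},\qquad S_i=S_{i-1}+a_ix_i.
\end{gathered}
\end{equation}
Its output is the sequence $(a_i)$ and the vector $\Gamma\eqdef S_N/N$. With $j=1$ and a preliminary estimate $\tilde\theta$, we put
\begin{equation}\label{eq:est}
\hat\theta_1\eqdef\tilde\theta_1+\frac1{N\Gamma_1}\sum_{i=1}^Na_i\big(y_i-\pscal{x_i}{\tilde\theta}\big),
\end{equation}
and $\hat\theta_1=0$ if this is undefined. When $\Gamma_1\neq0$,
\begin{equation}\label{eq:dec}
\hat\theta_1-\theta_{\star1}=\frac1{N\Gamma_1}\sum_{i=1}^Na_i\epsilon_i-\sum_{l\neq1}\frac{\Gamma_l}{\Gamma_1}(\tilde\theta_l-\theta_{\star l}).
\end{equation}
The first sum is a martingale, because $h^{(i)}$ depends only on the past. Lemma \ref{lem:bal} below shows that $|\Gamma_l/\Gamma_1|\leq1/R$ for all $l\neq1$, provided that the rule always returns a relevant instrument and $R$ is not too large. The rule itself need not be orthogonal to anything.

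Our rules are focused. For a model size $k$, let $\delta(h)$ consist of $j$ and the indices of the $k-1$ largest other components of $h$ in absolute value, with ties broken by index. Let $h^\circ\in\rset^p_{\delta(h)}$ be the restriction of $h$ to $\delta(h)$. The vector $\mu(h)$ will be supported on $T(\delta(h))$. It is a first stage for $\pscal{h^\circ}{x}$ fitted on a separate part of the sample, as in split-sample IV \citep{AK}.

To state the rate, set $\bar d\eqdef d+\log p$ and
\begin{equation}\label{eq:rate}
k_\star\eqdef\min\Big\{\bar s,\ s\sqrt{\frac{n\log p}{\bar d}},\ \frac n{\sqrt{\bar d\log p}}\Big\},\qquad
r_\star\eqdef\frac1{\sqrt n}+\frac{s\lambda}{\sqrt{k_\star}}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:rate4}
r_\star\asymp\frac1{\sqrt n}+s\sqrt{\frac{\log p}{n\bar s}}+\frac{(s^2\bar d\log p)^{1/4}}{n^{3/4}}+\frac{s\log p}{n}\Big(\frac{\bar d}{\log p}\Big)^{1/4}.
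\end{equation}
We work in the range
\begin{equation}\label{eq:range}
\bar s\geq C_0s,\qquad n\geq C_0s\bar d,
\end{equation}
where $C_0$ is a sufficiently large constant. In this range $\sqrt{C_0}\,s\leq k_\star\leq n/\log p$.

\begin{theorem}\label{thm:upper}
Assume H\ref{H1}--H\ref{H3} and \eqref{eq:range}. There is an estimator of the form \eqref{eq:est}, tuned using only $(s,\bar s,d,K,\kappa)$ and the map $T$, such that for all $t\geq1$,
\[\PP\big(|\hat\theta_1-\theta_{\star1}|>Ct\,r_\star\big)\leq\frac1{t^2}+\frac Cp.\]
\end{theorem}
\begin{proof}See Section \ref{sec:proof:upper}.\end{proof}

Let $\mathcal P$ be the set of pairs $(\PP,\theta_\star)$ that satisfy H\ref{H1}--H\ref{H3}, and let $\mathcal P_0\subset\mathcal P$ be the subset on which $\|\theta_\star\|_0\leq s$.

\begin{theorem}\label{thm:lower}
Let $T$ be the block map, let $\kappa\leq1/4$, and let $K$ exceed a sufficiently large absolute constant. Assume \eqref{eq:range}, and $3\leq s\leq p^\gamma$ for some $\gamma<1/2$. Then every estimator $\hat\theta_1$ satisfies
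\[
\sup_{\mathcal P}\PP\big(|\hat\theta_1-\theta_{\star1}|\geq c\,r_\star\big)\geq\frac14
\qquad\mbox{and}\qquad
\sup_{\mathcal P_0}\PP\Big(|\hat\theta_1-\theta_{\star1}|\geq\frac{c\,r_\star}{\log p}\Big)\geq\frac14.
\]
Both bounds remain true if the data are restricted to be Gaussian, with $w_i\sim\N(0,I_q)$ independent of $\epsilon_i$.
\end{theorem}
\begin{proof}See Section \ref{sec:proof:lower}.\end{proof}

So $r_\star$ is the minimax rate over $\mathcal P$ in the setting of Theorem \ref{thm:lower}. The second term of \eqref{eq:rate4} is $O(n^{-1/2})$ exactly when $s^2\log p\lesssim\bar s$, and the third exactly when $s^2\bar d\log p\lesssim n$. The latter condition also controls the fourth term, since $\log p\leq\bar d$. This proves the criterion \eqref{eq:iff}.

\begin{remark}
We use the identification condition of \citet{SAD} but not their contraction theorem, which needs a correction for the block map. Under that map the empty model has no instruments. Its quasi-likelihood is then equal to one, while that of every other model is at most one. The posterior probability of the empty model is therefore at least its prior probability, which is at least $1-p^{-u}$ in their notation, whatever the data. The step at issue in their proof applies the eigenvalue bound for $\delta$ to $\theta-\theta_\star$, a vector that need not be supported on $\delta$. Sequential focusing never compares criteria built from different instruments.
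\end{remark}

\section{A quasi-posterior distribution and its computation}\label{sec:post}
The preliminary estimate behind Theorem \ref{thm:upper} solves a program with exponentially many constraints. In the root-$n$ regime a linear program suffices, and we can also control the limiting law. We need the moments to be nondegenerate.

\begin{assumption}\label{H4}
The smallest eigenvalue of $\Omega\eqdef\PE(\epsilon_i^2w_iw_i')$ is at least $1/K$.
\end{assumption}

In this section $n\to\infty$, the constants $K$ and $\kappa$ are fixed, and everything else may vary with $n$. Put
\[\bar k\eqdef\min(\bar s,n/\bar d),\qquad\varrho\eqdef(s^2\log p/\bar k)^{1/7},\]
and suppose that $\varrho\to0$. The tuning parameters are
\[m=\lceil\varrho n\rceil,\qquad k=\lceil\varrho^2\bar k\rceil,\qquad R=(\varrho^3\bar k)^{1/2}.\]
Split the sample into folds $I_1,I_2,I_3$ of size $m$, and a fold $I_4$ of size $n-3m$. A run of \eqref{eq:rec} on a fold of size $N$ uses $\eta=\sqrt{\log(p)/N}$.

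\begin{enumerate}[1.]
\item Compute $\hat M=m^{-1}\sum_{i\in I_1}w_ix_i'$. For a $q\times q$ weight matrix $\Xi$, let $\mu_\Xi(h)$ maximize $\pscal\mu{\hat Mh^\circ}$ over the vectors $\mu$ supported on $T(\delta(h))$ with $\mu'\Xi\mu=1$. Ties are broken in a fixed way.
\item For each $j\in[p]$, run \eqref{eq:rec} on $I_2$ with target $j$ and rule $\mu_{I_q}$, obtaining $(a_i^{(j)})$. Let $\tilde\theta$ minimize $\|\theta\|_1$ subject to
\[\max_{j\in[p]}\Big|\frac1m\sum_{i\in I_2}a^{(j)}_i\big(y_i-\pscal{x_i}\theta\big)\Big|\leq\frac\lambda\varrho.\]
\item Compute $\hat\Omega=m^{-1}\sum_{i\in I_3}\min\{(y_i-\pscal{x_i}{\tilde\theta})^2,\varrho^{-1/4}\}\,w_iw_i'$.
\item Run \eqref{eq:rec} on $I_4$ with target $1$ and rule $\mu_{\hat\Omega}$, and compute $\hat\theta_1$ by \eqref{eq:est}.
\end{enumerate}

Evaluating a rule requires solving one linear system of size at most $kd$. Given the map $T$, the whole procedure therefore runs in polynomial time. With the output of Step 4, $N=n-3m$ and a flat prior, the quasi-posterior distribution of the first coefficient is
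\[
\check\Pi(\mathrm db)\propto\exp\Big[-\frac1{2N}\Big\{\sum_{i\in I_4}a_i\Big(y_i-bx_{i1}-\sum_{l\neq1}\tilde\theta_lx_{il}\Big)\Big\}^2\Big]\mathrm db .
\]
This is $\N(\hat\theta_1,\hat\sigma^2)$, with $\hat\sigma\eqdef(\sqrt N|\Gamma_1|)^{-1}$.

Say that a run with target $j$ \emph{succeeds} if its output satisfies
\begin{equation}\label{eq:succ}
\Gamma_j\geq\max\Big(\sqrt\varrho,\ R\max_{l\neq j}|\Gamma_l|\Big).
\end{equation}
Let $\mathcal A$ be the observable event that all the steps are well defined and all $p+1$ runs succeed. For $\alpha\in(0,1)$, let $\mathcal C_\alpha$ be the central $1-\alpha$ credible interval of $\check\Pi$ on $\mathcal A$, and let $\mathcal C_\alpha=\rset$ otherwise. Write $M_\delta$ for the submatrix of $M$ with rows $T(\delta)$ and columns $\delta$, and $\Omega_\delta$ for the principal submatrix of $\Omega$ on $T(\delta)$.

\begin{theorem}\label{thm:ci}
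Consider any sequence of models that satisfy H\ref{H1}, H\ref{H2} and H\ref{H4}, with $s^2\log p=o(\min(\bar s,n/\bar d))$.
\begin{enumerate}[(a)]
\item Without any identification condition, $\liminf\PP(\theta_{\star1}\in\mathcal C_\alpha)\geq1-\alpha$.
\item If H\ref{H3} also holds, then $\PP(\mathcal A)\to1$ and $(\hat\theta_1-\theta_{\star1})/\hat\sigma$ converges in law to $\N(0,1)$. Moreover, with probability tending to one, $n\hat\sigma^2\leq(1+o(1))V$, where
\[V\eqdef\max_{\delta\ni1,\ |\delta|\leq k}\big[(M_\delta'\Omega_\delta^{-1}M_\delta)^{-1}\big]_{11}\leq C.\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:proof:ci}.\end{proof}

\begin{remark}
\begin{itemize}
\item The sequence of models is arbitrary, so the conclusions are uniform. No lower bound on the nonzero coefficients is needed.
\item Suppose that $\Omega=\sigma^2\Sigma$ with $\Sigma=\PE(w_iw_i')$, and that for $j\in\delta$ the linear projection of $x_{ij}$ on $w_i$ involves only the instruments in $T(\delta)$. Then $\sigma^2M_\delta'\Omega_\delta^{-1}M_\delta$ is a principal submatrix of $M'\Sigma^{-1}M$. If the latter is invertible, it follows that $V\leq\sigma^2[(M'\Sigma^{-1}M)^{-1}]_{11}$. This is the classical efficient GMM variance in the model with all regressors and all instruments.
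\item Our procedures take $s$ and $\bar s$ as inputs, and the rates treat $\kappa$ as a constant. We do not claim that $r_\star$ is attainable in polynomial time outside the regime of Theorem \ref{thm:ci}.
\end{itemize}
\end{remark}

\section{Two examples}\label{sec:ex}
\subsection{One instrument per regressor}
Take $q=p$, $T(\delta)=\delta$ and $M=I_p+E$, where $E$ is any matrix with $\|E\|_2\leq1/2$. Then H\ref{H3} holds with $\bar s=p$ and $\kappa=1/2$. The only $\mu$ with $M'\mu=\mathbf e_1$ need not be close to a sparse vector. For instance, $E=-\mathbf e_1u'$ with $u_1=0$ and $\|u\|_2=1/2$ gives $\mu=\mathbf e_1+u$. So the sparsity conditions recalled in the introduction can fail.

Here the third term of \eqref{eq:rate4} is of the order of the geometric mean of the first and the fourth. Hence $r_\star\asymp n^{-1/2}+s\log p/n$, which is the rate for exogenous regressors, and Theorem \ref{thm:ci} requires only $s\log p=o(\sqrt n)$. The same is true whenever $d\lesssim\log p$ and $\bar s\gtrsim n/\log p$.

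\subsection{Many instruments per regressor}
Take the block map with $\bar s=p$, so that all the singular values of $M$ are bounded away from zero. Let $s\asymp n^a$ and $d\asymp n^b$, with $a,b>0$ and $a+b<1$, and let $p=n^2$. By Theorems \ref{thm:upper} and \ref{thm:lower}, the minimax rate over either $\mathcal P$ or $\mathcal P_0$ is $n^{-\beta}$ up to logarithms, where
\[\beta=\min\Big\{\frac12,\ \frac34-\frac a2-\frac b4,\ 1-a-\frac b4\Big\}.\]
The exponent for exogenous regressors is $\min(1/2,1-a)$. For $a=1/3$ and $b=1/2$ we get $\beta=11/24$. Root-$n$ estimation is then impossible, although $s\log p=o(\sqrt n)$, every model is strongly identified, and a model of size $s$ uses only $o(n)$ instruments.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proof:upper}
We start with a standard deviation bound.

\begin{lemma}\label{lem:conc}
Let $(U_i,\tilde U_i)$, $1\leq i\leq m$, be i.i.d.\ pairs of sub-Gaussian vectors, and let $D\geq\log p$. Fix at most $e^D$ pairs $(F,\tilde F)$ of subspaces, each of dimension at most $D$. With probability at least $1-2/p$, for all these pairs and all unit vectors $u\in F$, $\tilde u\in\tilde F$,
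\[
\Big|u'\Big(\frac1m\sum_{i=1}^mU_i\tilde U_i'-\PE U_1\tilde U_1'\Big)\tilde u\Big|\leq C\|U_1\|_{\psi_2}\|\tilde U_1\|_{\psi_2}\Big(\sqrt{\frac Dm}+\frac Dm\Big).
\]
\end{lemma}
\begin{proof}
A product of sub-Gaussian variables is sub-exponential. For fixed $u,\tilde u$, Bernstein's inequality \citep[Theorem 2.8.1]{Ver} thus gives the bound outside an event of probability $2e^{-7D}$. The supremum over two unit spheres is at most twice the maximum over $1/4$-nets, which can be taken of size at most $9^D$ each. Since $81^De^De^{-7D}\leq e^{-D}$, a union bound concludes.
\end{proof}

The next lemma is the main tool. It turns relevance into near orthogonality.

\begin{lemma}\label{lem:bal}
Assume H\ref{H1}. Let $A\geq1$, and let $\mu$ be a nonrandom rule such that
\[\|\mu(h)\|_2\leq C'A\quad\mbox{and}\quad\pscal{\mu(h)}{Mh}\geq\nu\qquad\mbox{for all }h\in\mathcal H_j.\]
Run \eqref{eq:rec} with $\eta=A^{-1}\sqrt{\log(p)/N}$. There is $C=C(K,C')$ such that, if $N\geq C\log p$, then with probability at least $1-p^{-2}$,
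\[\Gamma_j\geq\nu+R\max_{l\neq j}|\Gamma_l|-CRA\sqrt{\frac{\log p}N}.\]
\end{lemma}
\begin{proof}
Let $\PE_{i-1}$ denote expectation given the first $i-1$ observations, and set
\[\Psi_i\eqdef\sum_{l\neq j}\sum_{\varsigma=\pm1}\exp\big\{\eta(\varsigma S_{i,l}-S_{i,j}/R)\big\}.\]
Then $\Psi_i/\Psi_{i-1}=\sum_{l,\varsigma}\pi_{l\varsigma}\exp(\eta Z_{l\varsigma})$, where $Z_{l\varsigma}=a_i(\varsigma x_{il}-x_{ij}/R)$ and $\pi_{l\varsigma}$ is the probability vector proportional to $\exp(\eta\varsigma S_{i-1,l})$.

Given the past, $\|Z_{l\varsigma}\|_{\psi_1}\leq CA$. Since $\eta A$ is small and $e^z\leq1+z+z^2e^{|z|}$,
\[\PE_{i-1}e^{\eta Z_{l\varsigma}}\leq1+\eta\pscal{\mu(h^{(i)})}{M(\varsigma\mathbf e_l-\mathbf e_j/R)}+C\eta^2A^2.\]
By \eqref{eq:rec}, $\sum_{l,\varsigma}\pi_{l\varsigma}(\varsigma\mathbf e_l-\mathbf e_j/R)=-h^{(i)}/R$. Therefore
\[\PE_{i-1}\Psi_i\leq\Psi_{i-1}\exp(-\eta\nu/R+C\eta^2A^2).\]
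Now $\Psi_0\leq2p$ and $N\eta^2A^2=\log p$. By Markov's inequality, with probability at least $1-p^{-2}$,
\[N\eta\Big(\max_{l\neq j}|\Gamma_l|-\Gamma_j/R\Big)\leq\log\Psi_N\leq-N\eta\nu/R+C\log p.\]
Multiplying by $R/(N\eta)$ gives the result.
\end{proof}

We record two elementary facts, of the kind used by \citet{CT}. First, for $h\in\mathcal H_j$ the entries of $h-h^\circ$ are at most $R/k$ in absolute value. Cut $h-h^\circ$ into $k$-sparse pieces $h^1,h^2,\ldots$ in decreasing order of magnitude. Then $\|h^1\|_2\leq R/\sqrt k$ and $\|h^{r+1}\|_2\leq\|h^r\|_1/\sqrt k$. Thus
\begin{equation}\label{eq:tail}
\|h^\circ\|_2\geq1,\qquad\|h-h^\circ\|_2\leq\frac R{\sqrt k},\qquad\sum_{r\geq1}\|h^r\|_2\leq\frac{2R}{\sqrt k}.
\end{equation}
Second, let $J=\{l:|\theta_{\star l}|\geq\lambda\}$. By H\ref{H2}, $|J|\leq s$ and $\sum_{l\notin J}|\theta_{\star l}|\leq s\lambda$. If $\|\tilde\theta\|_1\leq\|\theta_\star\|_1$, the triangle inequality shows that $\Delta\eqdef\tilde\theta-\theta_\star$ satisfies
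\begin{equation}\label{eq:cone}
\|\Delta\|_1\leq2\sum_{l\in J}|\Delta_l|+2s\lambda.
\end{equation}

\subsubsection{The first stage}
Take three disjoint folds $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor$. Let $\hat M$ and $\check M$ be the averages of $w_ix_i'$ over $I_1$ and $I_2$. Fix an integer $k\leq\bar s$ with $k\log p\leq c_1n$, and put $A_k\eqdef(1+k\bar d/n)^{1/2}$. If $c_1\leq1$ is small enough, the following holds with probability at least $1-C/p$. For all $|\delta|\leq k$, all $h\in\rset^p_\delta$ and all $k$-sparse $g$,
\begin{equation}\label{eq:first}
\begin{gathered}
\pscal{P_\delta\hat Mh}{Mh}\geq\tfrac34\kappa^2\|h\|_2^2,\qquad|\pscal{P_\delta\hat Mh}{Mg}|\leq C\|h\|_2\|g\|_2,\\
\|P_\delta\hat Mh\|_2\leq CA_k\|h\|_2.
\end{gathered}
\end{equation}
To see this, apply Lemma \ref{lem:conc} to $(w_i,x_i)$ and the pairs $(P_\delta M\rset^p_{\delta'},\rset^p_\delta)$ with $|\delta|,|\delta'|\leq k$. These subspaces have dimension at most $k$, whatever $d$ is, so we may take $D=2k\log p$. We obtain
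\[|\pscal{P_\delta(\hat M-M)h}{Mg}|\leq C\sqrt{c_1}\,\|h\|_2\|g\|_2,\]
which with H\ref{H3} gives the first line of \eqref{eq:first}. For the second line, the lemma also gives $m^{-1}\sum_{I_1}\pscal u{w_i}^2\leq CA_k^2$ for all unit vectors $u$ supported on some $T(\delta)$, taking $D=k\bar d$. Likewise $m^{-1}\sum_{I_1}\pscal h{x_i}^2\leq C\|h\|_2^2$. The Cauchy--Schwarz inequality then bounds $u'\hat Mh$.

\subsubsection{The preliminary estimate}
Let $k_0=\lceil C_1s\rceil$, where $C_1\geq1$ is chosen below. Once $C_1$ is fixed, we take $C_0$ so large that $k_0\leq\bar s$ and $k_0\bar d/n$ is as small as we need. Then \eqref{eq:first} holds for $k_0$, with $A_{k_0}\leq2$ and with constants that do not depend on $C_1$. Let $\tilde\theta$ minimize $\|\theta\|_1$ subject to
\[
\Big|\frac1m\sum_{i\in I_2}\pscal{P_\delta\hat Mh}{w_i}\big(y_i-\pscal{x_i}\theta\big)\Big|\leq C_2\sqrt{k_0}\,\lambda\|h\|_2\qquad\mbox{for all }|\delta|\leq k_0,\ h\in\rset^p_\delta.
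\]
Condition on $I_1$. Apply Lemma \ref{lem:conc} on $I_2$ to $(w_i,\epsilon_i)$ and to $(w_i,x_i)$, using the subspaces $P_\delta\hat M\rset^p_\delta$ and $\rset^p_{\delta'}$. For a suitable $C_2$, two things hold with probability at least $1-C/p$. The vector $\theta_\star$ is feasible. Also, the first line of \eqref{eq:first} holds for $k_0$ with $\check M$ in place of $M$ and $1/2$ in place of $3/4$.

Cut $\Delta=\tilde\theta-\theta_\star$ into $k_0$-sparse pieces $\Delta^0,\Delta^1,\ldots$ in decreasing order of magnitude, so that $\sum_{r\geq1}\|\Delta^r\|_2\leq\|\Delta\|_1/\sqrt{k_0}$. We may suppose that $\Delta\neq0$. Let $\delta$ be the support of $\Delta^0$. Feasibility of $\tilde\theta$ and $\theta_\star$ gives $|\pscal{P_\delta\hat M\Delta^0}{\check M\Delta}|\leq2C_2\sqrt{k_0}\lambda\|\Delta^0\|_2$. Hence
\[\frac{\kappa^2}2\|\Delta^0\|_2\leq2C_2\sqrt{k_0}\,\lambda+\frac{C\|\Delta\|_1}{\sqrt{k_0}}.\]
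Since $\sum_{l\in J}|\Delta_l|\leq\sqrt s\|\Delta^0\|_2$, inequality \eqref{eq:cone} yields
\[\|\Delta\|_1\leq C\sqrt{sk_0}\,\lambda+C\sqrt{s/k_0}\,\|\Delta\|_1.\]
Choose $C_1$ so that the last coefficient is at most $1/2$. Then $\|\Delta\|_1\leq Cs\lambda$.

\subsubsection{Proof of Theorem \ref{thm:upper}}
Let $k=\lfloor c_1k_\star\rfloor$ and $R=c_2\sqrt k$, with $c_2$ chosen below. Since $k_\star\geq\sqrt{C_0}$, we have $R\geq1$ and $k\asymp k_\star$ for $C_0$ large. Since $k_\star\leq\min(\bar s,n/\log p)$, we may use \eqref{eq:first} for this $k$. Run \eqref{eq:rec} on $I_3$ with target $1$, step size $\eta=A_k^{-1}\sqrt{\log(p)/m}$, and rule
\[\mu(h)=P_{\delta(h)}\hat Mh^\circ/\|h^\circ\|_2 .\]
By \eqref{eq:tail} and \eqref{eq:first}, $\|\mu(h)\|_2\leq CA_k$ and $\pscal{\mu(h)}{Mh}\geq\frac34\kappa^2-Cc_2$. By the definition of $k_\star$,
\[R^2A_k^2\frac{\log p}n=c_2^2\Big(\frac{k\log p}n+\frac{k^2\bar d\log p}{n^2}\Big)\leq2c_2^2.\]
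Apply Lemma \ref{lem:bal} conditionally on $I_1$, with $c_2$ small enough. With probability at least $1-C/p$, we get $\Gamma_1\geq\kappa^2/2+R\max_{l\neq1}|\Gamma_l|$.

The variables $a_i\epsilon_i$ are martingale differences with conditional variances at most $CA_k^2$. By \eqref{eq:dec} and Chebyshev's inequality, with probability at least $1-t^{-2}-C/p$,
\[|\hat\theta_1-\theta_{\star1}|\leq\frac{CtA_k}{\sqrt n}+\frac{\|\Delta\|_1}R\leq Ct\Big(\frac1{\sqrt n}+\frac{\sqrt{k_\star\bar d}}n+\frac{s\lambda}{\sqrt{k_\star}}\Big).\]
The middle term is at most the last one, because $k_\star\leq s\sqrt{n\log p/\bar d}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:proof:lower}
We hide one direction $h$, which involves the first regressor and $k$ others, behind many weak instruments. The Gaussian prior on their coefficients is the random effects device of \citet{CI}. The role of the square root of their number is familiar from \citet{MS}. Alternative (II) below extends the sparse perturbation of \citet{RSZZ} and \citet{CG}. The moment matching in the last step follows \citet{CL}; see \citet{CDRV} for its use with a shifted sparse vector. Since $p\geq n\geq C_0$, we may assume that $p$ is large.

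\subsubsection{A family of Gaussian models}
Let $w\sim\N(0,I_q)$, and let $w^0\in\rset^p$ collect the first instrument of each regressor. For an integer $k$ with $0\leq k\leq2k_\star$, let $B=[k+1]$. Note that $k\leq n$ and $|B|\leq p/2$. Put $h=\mathbf e_1$ if $k=0$, and otherwise
\[h=\frac{\mathbf e_1}{\sqrt2}-\frac1{\sqrt{2k}}\sum_{l=2}^{k+1}\mathbf e_l .\]
Let $Q=I_p-hh'$. We use three designs, each with a linear function $f$ of $w$.
\begin{enumerate}[(D1)]
\item $k=0$ and $f=w^0_1$.
\item $k=2\bar s$ and $f=0$. This design is used only when $k_\star=\bar s$.
\item $k=\lceil k_\star\rceil$ and $f=\pscal g{w^1}$. Here $w^1$ collects the $\bar t\eqdef k(d-1)$ remaining instruments of the regressors $2,\ldots,k+1$. The parameter $g$ has the prior $\N(0,I_{\bar t}/\bar t)$. This design is used only when $d\geq C_3\log p$.
\end{enumerate}
Call $g$ \emph{regular} if each of its $k$ blocks of length $d-1$ has squared norm in $[1/(2k),2/k]$. By the chi-square tail bound and a union bound, this has prior probability at least $0.99$ for a large absolute constant $C_3$.

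Let $v,v^y\in\rset$ and $v^x\in\rset^p$ be standard Gaussian, independent of each other and of $w$. Put $\zeta=f+v$. Put $\xi=f-v$ in (D1) and (D3), and $\xi=0$ in (D2). For a vector $u$ supported outside $B$ with $\|u\|_2\leq1/4$, and for $\|\theta\|_2\leq1/2$, define
\begin{equation}\label{eq:family}
\begin{aligned}
x&=Q(w^0+v^x)+h\zeta+u\xi,\\
y&=\pscal{Q\theta}{w^0}+\pscal{h+u}\theta\,\xi+(1-\|Q\theta\|_2^2)^{1/2}v^y .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:class}
In each design, with $g$ regular in (D3), the model \eqref{eq:family} satisfies H\ref{H1} with $\theta_\star=\theta$ and an absolute constant $K$. Its error is independent of $w$, and it satisfies H\ref{H3} with $\kappa=1/4$.
\end{lemma}
\begin{proof}
We have $\PE(x|w)=Qw^0+(h+u)f$ and $\PE(y|w)=\pscal\theta{\PE(x|w)}$. The variables are jointly Gaussian with a bounded covariance matrix. This proves the statements on H\ref{H1} and on the error.

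Let $a\in\rset^p_\delta$ be a unit vector, with $|\delta|\leq\bar s$. In (D1), the $w^0$-component of $Ma$ is $a+\pscal ua\mathbf e_1$, so $\|P_\delta Ma\|_2\geq3/4$. In (D2) and (D3) that component is $Qa$. Therefore
\[\|P_\delta Ma\|_2\geq\pscal a{Qa}=1-\pscal ha^2,\]
which suffices if $\pscal ha^2\leq3/4$. Otherwise $\sum_{l\in\delta}h_l^2>3/4$, so $\delta$ contains more than $k/2$ of the indices $2,\ldots,k+1$. This is impossible in (D2). In (D3), the $w^1$-component of $Ma$ is $\pscal{h+u}a\,g$. We have $|\pscal{h+u}a|\geq1/2$, and by regularity the part of $g$ in $T(\delta)$ has norm at least $1/2$.
\end{proof}

\subsubsection{Two alternatives}
The null hypothesis is $u=\theta=0$. In (D3), $g$ is drawn from its prior under every hypothesis. Set $\mathcal I=2n$ in (D1) and $\mathcal I=2n^2/\bar t$ in (D3). Fix $c_3>0$ with $218c_3^2\leq\min\{1/100,(1-2\gamma)/2\}$. We consider two alternatives.
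\begin{enumerate}[(I)]
\item $u=0$ and $\theta=bh$, where $b>0$ and $b^2\leq c_3^2\min(1/\mathcal I,n^{-1/2})$.
\item Let $s'=\lfloor s/3\rfloor$, and fix $s'$ disjoint groups of $\lfloor p/(2s')\rfloor$ indices outside $B$. Form a set $G$ by drawing one index uniformly from each group, independently, and let $\mathbf 1_G$ be its indicator vector. Take $\tau>0$ with
\[\tau^2\leq c_3^2\min\Big(\frac{\log p}{\mathcal I},\sqrt{\frac{\log p}{ns}}\Big),\]
and put $u=-\tau\mathbf 1_G$, $b=c_3\lambda\tau s'$ and $\theta=bh+c_3\lambda\mathbf 1_G$.
\end{enumerate}
Since $s\log p\leq n$, in both cases $\|u\|_2\leq c_3$ and $\|\theta\|_2\leq2c_3$. In (II), $b$ is chosen so that $\pscal{h+u}\theta=0$.

\begin{lemma}\label{lem:tv}
In (D1) and (D3), the total variation distance between the marginal laws of the sample under the null and under either alternative is at most $1/10$.
\end{lemma}
\begin{proof}
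We write $\boldsymbol\zeta,\boldsymbol\xi,\boldsymbol f,\boldsymbol v\in\rset^n$ for the vectors of sample values. The variable $\zeta=\pscal hx$ is observed. Let $\mathcal G$ be generated by $\boldsymbol\zeta$ and by the sample values of all instruments other than $w^0_l$, $l\notin B$. These variables have the same law under all the hypotheses. The rest of each observation consists of
\[(w^0_l)_{l\notin B},\qquad y,\qquad Q(x-w^0)=Qv^x+u\xi .\]
Under the null these are independent of $\mathcal G$ and jointly standard Gaussian, the last one on $h^\perp$.

Given $\mathcal G$, the vector $\boldsymbol\xi$ is Gaussian. We claim that its covariance is at most $4I_n$, and that its mean $\boldsymbol m$ satisfies $\PE\|\boldsymbol m\|_2^2\leq\mathcal I$. In (D1), $\boldsymbol\xi=2\boldsymbol f-\boldsymbol\zeta$ is $\mathcal G$-measurable and the claim is clear. In (D3), given the instruments, $\boldsymbol f\sim\N(0,F)$ with $F_{ii'}=\pscal{w^1_i}{w^1_{i'}}/\bar t$. The covariance bound follows from $\boldsymbol\xi=\boldsymbol\zeta-2\boldsymbol v$. Moreover $\boldsymbol m=(F-I_n)(F+I_n)^{-1}\boldsymbol\zeta$, so that
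\[\PE\|\boldsymbol m\|_2^2=\PE\operatorname{tr}\big[(F-I_n)^2(F+I_n)^{-1}\big]\leq\PE\operatorname{tr}\big[(F-I_n)^2\big]=\frac{n(n+1)}{\bar t}\leq\mathcal I.\]
The event $\mathcal E=\{\|\boldsymbol m\|_2^2\leq100\,\mathcal I\}$ therefore belongs to $\mathcal G$ and has probability at least $0.99$.

For independent $Z,\tilde Z\sim\N(z,\sigma^2)$ and $0\leq t\sigma^2<1$,
\[\PE e^{tZ\tilde Z}=(1-t^2\sigma^4)^{-1/2}\exp\{tz^2/(1-t\sigma^2)\}.\]
Let $\tilde{\boldsymbol\xi}$ be a conditionally independent copy of $\boldsymbol\xi$. Diagonalizing their covariance, we get on $\mathcal E$, for $0\leq t\leq1/8$,
\begin{equation}\label{eq:mgf}
\PE\big(e^{t\pscal{\boldsymbol\xi}{\tilde{\boldsymbol\xi}}}\,\big|\,\mathcal G\big)\leq\exp(200\,t\,\mathcal I+16nt^2).
\end{equation}

Let $\chi^2$ be the chi-square divergence of the alternative from the null, given $\mathcal G$. Recall that the likelihood ratios of two shifts $z,\tilde z$ of a standard Gaussian vector have inner product $e^{\pscal z{\tilde z}}$. Under (I), only $y=b\xi+v^y$ differs from the null. So \eqref{eq:mgf} with $t=b^2$ gives $1+\chi^2\leq\exp(216c_3^2)\leq e^{0.01}$ on $\mathcal E$.

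Under (II), $y=\pscal a{w^0}+(1-\|a\|_2^2)^{1/2}v^y$ with $a=c_3\lambda\mathbf 1_G$. Given $\mathcal G$ and $G$, the sample of $((w_l^0)_{l\notin B},y)$ is independent of the sample of $Qv^x+u\xi$. One observation of the former is centered Gaussian with covariance
\[I+E_a,\qquad E_a=\begin{pmatrix}0&a\\a'&0\end{pmatrix}.\]
Two such likelihood ratios have inner product $\det(I-E_aE_{\tilde a})^{-1/2}=(1-\pscal a{\tilde a})^{-1}$. Let $\tilde G$ be an independent copy of $G$, and let $H=|G\cap\tilde G|\leq s$. By \eqref{eq:mgf} with $t=\tau^2H$, on $\mathcal E$,
\[1+\chi^2\leq\PE\Big[(1-c_3^2\lambda^2H)^{-n}\exp\big(200\tau^2\mathcal IH+16n\tau^4sH\big)\Big]\leq\PE\,p^{218c_3^2H}.\]
The variable $H$ is binomial, with $s'$ trials and success probability at most $4s'/p$. The last expectation is thus at most $\exp(4s^2p^{218c_3^2-1})\leq\exp(4p^{-(1-2\gamma)/2})$, which is at most $e^{0.01}$ for $p$ large.

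In both cases the distance is at most $0.01+\frac12(e^{0.01}-1)^{1/2}<1/10$.
\end{proof}

\subsubsection{The bound over $\mathcal P$}
Under the null $\theta_1=0$, and under the alternatives $\theta_1\geq b/\sqrt2$. The sum in H\ref{H2} is at most $s'+1+b\sqrt k/\lambda$. So H\ref{H2} holds if $b\sqrt k\leq s\lambda/3$. In that case, by Lemmas \ref{lem:class} and \ref{lem:tv}, both priors give mass at least $0.99$ to $\mathcal P$, and the marginal laws are within $1/10$. An estimator with error below $b/3$ would tell the hypotheses apart. Hence
\begin{equation}\label{eq:lecam}
\sup_{\mathcal P}\PP\big(|\hat\theta_1-\theta_{\star1}|\geq b/3\big)\geq\tfrac12(1-0.1-0.02)>\tfrac14.
\end{equation}

In (D1), alternative (I) allows $b\asymp n^{-1/2}$. Alternative (II) allows $\tau\asymp\lambda$, and so $b\asymp s\log p/n$. These hypotheses lie in $\mathcal P_0$. This proves both bounds with $r_0\eqdef n^{-1/2}+s\log p/n$ in place of $r_\star$. If $k_\star<\bar s$ and $d<C_3\log p$, then $r_\star\leq Cr_0$ and we are done.

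In the remaining cases we show that \eqref{eq:lecam} holds for every $0<b\leq cs\lambda/\sqrt{k_\star}$. Such values of $b$ satisfy $b\sqrt k\leq s\lambda/3$ and $b\leq1/2$.

\emph{Case $k_\star=\bar s$.} Use (D2), with $u=0$ and $\theta=bh$. The law \eqref{eq:family} is the same as under the null.

In the other two cases use (D3), for which $1/\mathcal I\asymp k_\star\bar d/n^2$.

\emph{Case $k_\star=s\sqrt{n\log p/\bar d}$.} Here $(s\lambda)^2/k_\star=k_\star\bar d/n^2\asymp1/\mathcal I$. This quantity is at most $n^{-1/2}$, because $k_\star\leq n/\sqrt{\bar d\log p}$ and $\bar d\leq n$. So alternative (I) applies.

\emph{Case $k_\star=n/\sqrt{\bar d\log p}$.} Here $1/k_\star=k_\star\bar d\log p/n^2\asymp\log p/\mathcal I$. Also $1/k_\star\leq\sqrt{\log p/(ns)}$, because $s\bar d\leq n$. So alternative (II) applies with any $\tau\leq c/\sqrt{k_\star}$, which gives the required range of $b$.

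This proves the bound over $\mathcal P$.

\subsubsection{The bound over $\mathcal P_0$}
In the three cases above $k\geq s$. The components $2,\ldots,k+1$ of $\theta$ equal $0$ under the null, and $-b'$ under the alternative, where $b'=b/\sqrt{2k}$. We perturb these components so that most of them vanish under both hypotheses.

Let $X_*$ be the $n\times k$ matrix of the corresponding regressors. By Lemma \ref{lem:conc}, $\|X_*\|_2\leq C_4\sqrt n$ with probability at least $0.98$ under the null. Put
\[L=\lceil3\log_2p\rceil,\qquad\ell=\frac1{C_4}\sqrt{\frac L{4en}},\qquad\omega=\frac{2b'L}\ell,\qquad b=\frac{c_4s\lambda}{\sqrt{k_\star}\log p}.\]
Since $k\omega\leq Cb\sqrt{kn\log p}$, we can choose $c_4$ so that $k\omega\leq s/300$ and $b$ is in the range above. Then $\omega\leq1$, so $b'\leq\ell/2$.

For a polynomial $\phi$ of degree at most $L$, Bernstein's inequality states that $|\phi'(z)|\leq L(\ell^2-z^2)^{-1/2}\sup_{[-\ell,\ell]}|\phi|$ for $|z|<\ell$. Hence $|\phi(b')-\phi(0)|\leq\omega\sup_{[-\ell,\ell]}|\phi|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu_+-\nu_-$ on $[-\ell,\ell]$, of total mass at most $\omega$ in absolute value, that integrates every such $\phi$ to $\phi(b')-\phi(0)$. Taking $\phi=1$ shows that $\nu_+$ and $\nu_-$ have the same mass. Let $\pi_0$ be the normalization of $\nu_+$ plus a unit mass at $0$. Let $\pi_1$ be the normalization of $\nu_-$ plus a unit mass at $b'$. These two probability measures have the same first $L$ moments.

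Draw $\vartheta_2,\ldots,\vartheta_{k+1}$ i.i.d.\ from $\pi_0$ under the null and from $\pi_1$ under the alternative, and set the other components of $\vartheta\in\rset^p$ to zero. Add $\pscal{x_i}\vartheta$ and a new independent $\N(0,1)$ variable to each $y_i$. The coefficient vector becomes $\theta+\vartheta$, with the same first component, and the conclusions of Lemma \ref{lem:class} still hold. Under either hypothesis, the expected number of nonzero coefficients among $2,\ldots,k+1$ is at most $k\omega$. By Markov's inequality, this number is at most $s/3$ with probability at least $0.99$. Both priors therefore give mass at least $0.98$ to $\mathcal P_0$.

If $\pi_1$ were used under both hypotheses, the distance between the marginal laws would still be at most $1/10$, by data processing. It remains to compare the use of $\pi_0$ and $\pi_1$ under the null. Condition on the unperturbed sample, and suppose that $\|X_*\|_2\leq C_4\sqrt n$. Let $Z\in\rset^k$ have independent components $\N(C_4\sqrt n\,\vartheta_l,1)$, $2\leq l\leq k+1$. The vector added to the responses has the same law as $X_*Z/(C_4\sqrt n)$ plus an independent $\N(0,I_n-X_*X_*'/(C_4^2n))$ vector. So it is enough to compare the two laws of $Z$.

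Let $\varphi_0,\varphi_1$ be the two densities of one component of $Z$, and let $\varphi$ be the standard normal density. The means are bounded by $\sqrt{L/(4e)}$, and their first $L$ moments agree. Expanding $\varphi_0/\varphi$ and $\varphi_1/\varphi$ in Hermite polynomials, and using $r!\geq(r/e)^r$,
\[\Big(\int|\varphi_1-\varphi_0|\Big)^2\leq\int\frac{(\varphi_1-\varphi_0)^2}\varphi\leq4\sum_{r>L}\frac1{r!}\Big(\frac L{4e}\Big)^r\leq4\sum_{r>L}4^{-r}.\]
The two laws of $Z$ are thus within $k2^{-L}\leq p^{-2}$ in total variation. Altogether the two perturbed marginal laws are within $0.13$. As in \eqref{eq:lecam}, the supremum over $\mathcal P_0$ is at least $\frac12(1-0.13-0.04)>\frac14$ at distance $b/3$. Since $r_0+b\geq cr_\star/\log p$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:ci}}\label{sec:proof:ci}
The choice of the tuning parameters gives, for $n$ large, $k\leq\bar s$ and
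\begin{equation}\label{eq:tune}
R=\frac{s\sqrt{\log p}}{\varrho^2},\qquad\frac R{\sqrt k}\leq\sqrt\varrho,\qquad\frac{k\bar d}m\leq2\varrho,\qquad R\sqrt{\frac{\log p}m}\leq\varrho .
\end{equation}

\subsubsection{Part (a)}
For each $j$, the variables $a_i^{(j)}\epsilon_i$, $i\in I_2$, are martingale differences with conditional $\psi_1$-norms at most $C$. By the exponential moment bound for such sums and a union bound, their averages are all at most $C\sqrt{\log(p)/m}=o(\lambda/\varrho)$ in absolute value, with probability tending to one. On that event $\theta_\star$ is feasible in Step 2.

Let $\mathcal A_2$ be the event that the $p$ runs of Step 2 succeed. If $\mathcal A_2$ holds and $\theta_\star$ is feasible, then \eqref{eq:succ} and the constraint of Step 2 give
\[|\Delta_j|\leq2\lambda\varrho^{-3/2}+\|\Delta\|_1/R\qquad\mbox{for all }j\in[p].\]
This is the coherence argument of \citet{Lou}. Since $s/R\to0$, it follows from \eqref{eq:cone} that
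\begin{equation}\label{eq:pilot}
\|\Delta\|_1\leq12\,s\lambda\varrho^{-3/2}=12\sqrt\varrho\,R/\sqrt n\leq12\sqrt\varrho .
\end{equation}

Condition on the first two folds, and suppose that \eqref{eq:pilot} holds. For $i\in I_3$, put $\hat\epsilon_i=\epsilon_i-\pscal{x_i}\Delta$. Then
\[|\min(\hat\epsilon_i^2,\varrho^{-1/4})-\epsilon_i^2|\leq|\hat\epsilon_i^2-\epsilon_i^2|+\varrho^{1/4}\epsilon_i^4.\]
By H\ref{H1} and H\"older's inequality, the conditional mean of $\hat\Omega$ is within $C\varrho^{1/4}$ of $\Omega$ in operator norm. Apply Lemma \ref{lem:conc} with $U_i=\tilde U_i=\min(|\hat\epsilon_i|,\varrho^{-1/8})w_i$ and $D=k\bar d$. By \eqref{eq:tune}, with conditional probability at least $1-2/p$,
\begin{equation}\label{eq:omega}
\max_{|\delta|\leq k}\|\hat\Omega_\delta-\Omega_\delta\|_2\leq C\varrho^{1/4}.
\end{equation}
Let $\mathcal B$ be the event that $\mathcal A_2$, \eqref{eq:pilot} and \eqref{eq:omega} all hold. It depends only on the first three folds, and we have shown that $\PP(\mathcal A_2\setminus\mathcal B)\to0$.

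On $\mathcal B$, by H\ref{H4}, the rule $\mu=\mu_{\hat\Omega}$ is well defined. It satisfies $\|\mu(h)\|_2\leq C$ and $|\mu(h)'\Omega\mu(h)-1|\leq C\varrho^{1/4}$ for every $h$. Set
\[Z_n\eqdef N^{-1/2}\sum_{i\in I_4}a_i\epsilon_i .\]
Given the first three folds, $Z_n$ is a sum of martingale differences. Their conditional variances add up to $1+O(\varrho^{1/4})$, and their fourth moments add up to $O(1/N)$. These two properties imply convergence in law to $\N(0,1)$, by the martingale central limit theorem \citep[Corollary 3.1 and the remarks after it]{HH}. This holds along any sequence of outcomes in $\mathcal B$, and hence uniformly on $\mathcal B$.

On $\mathcal A\cap\mathcal B$, \eqref{eq:dec}, \eqref{eq:succ} and \eqref{eq:pilot} give
\begin{equation}\label{eq:pivot}
\Big|\frac{\hat\theta_1-\theta_{\star1}}{\hat\sigma}-Z_n\Big|\leq\sqrt N\,\Gamma_1\frac{\|\Delta\|_1}R\leq12\sqrt\varrho\,\Gamma_1 .
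\end{equation}
The right side tends to zero in probability, since the conditional mean of $|\Gamma_1|$ is at most $C$ on $\mathcal B$. The interval $\mathcal C_\alpha$ can miss $\theta_{\star1}$ only on $\mathcal A$, and $\mathcal A\subset\mathcal A_2$. The probability that it does so is therefore at most $\alpha+o(1)$.

\subsubsection{Part (b)}
By Lemma \ref{lem:conc} and \eqref{eq:tune}, $\max_{|\delta|\leq k}\|\hat M_\delta-M_\delta\|_2\leq C\sqrt\varrho$ with probability tending to one. We work on this event. Let $\Xi=I_q$, or let $\Xi=\hat\Omega$ on $\mathcal B$. Fix $h\in\mathcal H_j$, put $\delta=\delta(h)$, and view $h^\circ$ as a vector indexed by $\delta$. The maximum that defines $\mu_\Xi(h)$ equals $\|\Xi_\delta^{-1/2}\hat M_\delta h^\circ\|_2$. By \eqref{eq:tail} and \eqref{eq:tune},
\[\pscal{\mu_\Xi(h)}{Mh}\geq\|\Xi_\delta^{-1/2}M_\delta h^\circ\|_2-C\sqrt\varrho\,\|h^\circ\|_2\geq(1-o(1))\|\Xi_\delta^{-1/2}M_\delta h^\circ\|_2 .\]
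The last step uses H\ref{H3}, and the bound is uniform in $j$ and $h$.

For $\Xi=I_q$ the right side is at least $\kappa/2$ for $n$ large. By Lemma \ref{lem:bal} with $A=1$, \eqref{eq:tune} and a union bound over $j$, we get $\PP(\mathcal A_2)\to1$. Hence $\PP(\mathcal B)\to1$.

For $\Xi=\hat\Omega$ and $j=1$, we may replace $\hat\Omega_\delta$ by $\Omega_\delta$ thanks to \eqref{eq:omega}. For a positive definite matrix $F$, the minimum of $a'Fa$ subject to $a_1=1$ is $1/(F^{-1})_{11}$. Hence $\pscal{\mu_{\hat\Omega}(h)}{Mh}\geq(1-o(1))V^{-1/2}$, and also $V\leq\|\Omega\|_2/\kappa^2\leq C$. Lemma \ref{lem:bal} now shows that, with probability tending to one, the run of Step 4 satisfies
\[\Gamma_1\geq(1-o(1))V^{-1/2}+R\max_{l\neq1}|\Gamma_l|.\]
So $\PP(\mathcal A)\to1$. Since $N/n\to1$, we also get $n\hat\sigma^2\leq(1+o(1))V$ on the same event. Asymptotic normality follows from \eqref{eq:pivot}. \qed

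\end{document}
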